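# A Short Proof of the Equilibrium Classification in Binary Epistemic Signaling Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of Sasahara and Sandberg's classification of partially-separating equilibria in epistemic signaling games. Their game has binary types, messages, and actions, and two receiver types with opposite prior preferences. The cost of deception is positive and smaller than the sender's gain from a wrong action, and both quantities are the same for the two sender types. In likelihood-ratio coordinates, the receiver's equilibrium strategies form a chord of the unit square, and the sender's strategies over each point of the chord form a product of intervals. The seven equilibrium families and the nine parameter regions are read off from this chord.

## I. INTRODUCTION

A defender who disguises a honeypot pays to send a misleading signal, and signaling games are a standard model of this decision [1], [2]. They usually treat the attacker's prior belief as public. Sasahara and Sandberg [3] removed this assumption by using a Mertens-Zamir type structure [4]. Their main result, [3, Theorem 2], classifies the partially-separating perfect Bayesian equilibria (PBE) of the resulting binary game when the normalized deception cost lies strictly between zero and one.

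The proof in [3] starts from the best responses. One lemma then compares the incentives of the two receiver types, and another fixes two of four signs by contradiction. Nine sign patterns remain. Two are excluded, and the seven other systems and their existence conditions are left to a calculation that is not written out. I know of no other proof.

This paper keeps the best-response computation and replaces everything after it. The sender's strategy is described by two likelihood ratios, which can be chosen independently. Each receiver type reacts to only one of them, and the two types are linked by a single linear equation. The classification thus reduces to *finding where a line meets the boundary of a square*. The receiver types are never compared, no sign pattern has to be excluded, and existence needs no separate calculation.

The ingredients have precedents. Describing a signal by the beliefs it induces is standard in Bayesian persuasion [5], also with heterogeneous priors [6], and likelihood ratios are a prior-free form of that description. Külpmann and Vida [7, Proposition 1] solve the common-prior game with one receiver type, where the less likely report is followed with probability equal to the normalized cost. The trust index below also appears in their analysis of bounded reasoning. The contribution here is the product form in Lemma 2 and the resulting proof. No outside result is used.

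Sec. II recalls the game, Sec. III states and interprets the equilibria, and Sec. IV concludes. All proofs are given in the appendix.

## II. BRIEF REVIEW: EPISTEMIC SIGNALING GAMES

### A. Game Model

Indices range over $\{0,1\}$, and $\bar j:=1-j$. The sender has type $\theta^{\rm s}_i$, for example a legitimate system or a honeypot. She sends the honest message $m_i$ or the deceptive message $m_{\bar i}$. The receiver has type $\theta^{\rm r}_j$ and prior $\pi^{\rm r}(\cdot\mid\theta^{\rm r}_j)$, and chooses $a_0$ or $a_1$ after seeing the message. Both sender types assign probability $p_j$ to $\theta^{\rm r}_j$, where $p_0+p_1=1$. We speak of sender $i$ and receiver $j$, with mixed strategies $\sigma^{\rm s}(m\mid i)$ and $\sigma^{\rm r}(a\mid m,j)$.

The following assumptions of [3] are in force throughout.

1. Sender $i$ gains $U>0$ when the action is $a_{\bar i}$ rather than $a_i$, and pays $C>0$ for the deceptive message. The normalized cost is $c:=C/U$, written $C'$ in [3].
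2. The receiver's utility does not depend on the message, and $d_i:=u^{\rm r}(\theta^{\rm s}_i,a_i)-u^{\rm r}(\theta^{\rm s}_i,a_{\bar i})>0$.
3. Under her prior, receiver $j$ strictly prefers $a_j$.

The third assumption says that

$$
w_j:=\pi^{\rm r}(\theta^{\rm s}_j\mid\theta^{\rm r}_j)\,d_j>0,\qquad
k_j:=\frac{\pi^{\rm r}(\theta^{\rm s}_{\bar j}\mid\theta^{\rm r}_j)\,d_{\bar j}}{w_j}\in[0,1).
$$

Note that $k_j>0$ exactly when the prior of receiver $j$ has full support.

### B. Solution Concept

A strategy profile is a PBE if each sender type maximizes her expected utility, and each receiver type maximizes hers after each message under some posterior. The posterior follows Bayes' rule when that receiver type gives the message positive probability, and is arbitrary otherwise.

Let $h_i:=\sigma^{\rm s}(m_i\mid i)$ be the probability of honesty. A profile is *separating* if $h=(1,1)$ or $h=(0,0)$, *pooling* if $h_0+h_1=1$, and *partially-separating* otherwise.

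## III. EQUILIBRIUM ANALYSIS

### A. Best Responses

Define the *trust* of receiver $j$ and its average by

$$
t_j:=\sigma^{\rm r}(a_0\mid m_0,j)+\sigma^{\rm r}(a_1\mid m_1,j)-1,\qquad
\gamma^{\rm s}:=p_0t_0+p_1t_1,
$$

and put

$$
D_j(m):=\sigma^{\rm s}(m\mid j)-k_j\,\sigma^{\rm s}(m\mid\bar j).
$$

The quantity $\gamma^{\rm s}$ is the sender's criterion in [3]. The receiver's criterion there is

$$
\gamma^{\rm r}(m,0)=-w_0D_0(m),\qquad \gamma^{\rm r}(m,1)=w_1D_1(m).
$$

The first lemma corresponds to [3, Lemma 1].

**Lemma 1.** *A profile is a PBE if and only if both of the following hold.*

- **(S)** *$h=(1,1)$ if $\gamma^{\rm s}<c$, and $h=(0,0)$ if $\gamma^{\rm s}>c$.*
- **(R)** *After each message $m$, receiver $j$ plays $a_j$ if $D_j(m)>0$, and $a_{\bar j}$ if $D_j(m)<0$.*

### B. Separating and Pooling PBE

The next result is included for completeness and is not used in the proof of the main theorem.

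**Theorem 1.**

*(a) Assume $k_0,k_1>0$. A separating PBE exists if and only if $c\ge1$. In it the sender is honest, and both receiver types play $a_i$ after $m_i$. If $c>1$, it is the only PBE.*

*(b) The pooling PBE are exactly the profiles in which, for some $j$, both sender types always send $m_j$, each receiver $i$ plays $a_i$ after $m_j$, and*

$$
p_j\,\sigma^{\rm r}(a_{\bar j}\mid m_{\bar j},j)-p_{\bar j}\,\sigma^{\rm r}(a_j\mid m_{\bar j},\bar j)=c. \tag{1}
$$

*Such a PBE exists if and only if $p_j\ge c$.*

In [3, Theorem 1], all PBE are said to be separating for $c=1$ as well. The inequality has to be strict. For $c=1$ and $k=(1/2,1/2)$, the profile with $h=(2/3,2/3)$ and $t=(1,1)$ satisfies (S) and (R).

### C. Partially-Separating PBE

Assume $0<c<1$. Define the chord

$$
K:=\{t\in[0,1]^2:\ p_0t_0+p_1t_1=c\}
$$

and the intervals

$$
I_j(1):=[0,k_j],\qquad I_j(s):=\{k_j\}\ \ (0<s<1),\qquad I_j(0):=[k_j,1).
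$$

**Lemma 2.** *Assume $0<c<1$. The partially-separating PBE are exactly the profiles*

$$
h_j=\frac{1-\lambda_j}{1-\lambda_0\lambda_1},\qquad
\sigma^{\rm r}(a_j\mid m_j,j)=1,\qquad
\sigma^{\rm r}(a_{\bar j}\mid m_{\bar j},j)=t_j\qquad(j=0,1) \tag{2}
$$

*with $t\in K$, $\lambda\in I_0(t_0)\times I_1(t_1)$, and $\lambda\ne(0,0)$.*

The main theorem follows by inspecting the endpoints of $K$. Table I lists the families by the signs of $\gamma^{\rm r}$, as in [3]. Its last column gives the same sender strategies explicitly through (2).

**Theorem 2** ([3, Theorem 2]). *Assume $0<c<1$. The partially-separating PBE are exactly the non-separating profiles in family (0) of Table I and in the families that Table II assigns to $(p_0,p_1)$. The sender's strategy in family (0) does not depend on her belief $(p_0,p_1)$. If $k_0,k_1>0$, each of these families is nonempty and contains no separating profile.*

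**Table I. Equilibrium families.** Every row also requires $\gamma^{\rm r}(m_0,0)<0<\gamma^{\rm r}(m_1,1)$ and $\sigma^{\rm r}(a_j\mid m_j,j)=1$ for both $j$. Thus $t_0=\sigma^{\rm r}(a_1\mid m_1,0)$ and $t_1=\sigma^{\rm r}(a_0\mid m_0,1)$.

| Family | $\gamma^{\rm r}(m_1,0)$ | $\gamma^{\rm r}(m_0,1)$ | $(t_0,t_1)$ | $\lambda\in[0,1)^2$ |
|---|---|---|---|---|
| (0) | $=0$ | $=0$ | any point of $K$ | $\lambda_0=k_0,\ \lambda_1=k_1$ |
| (i) | $>0$ | $=0$ | $(1,\ 1-(1-c)/p_1)$ | $\lambda_0<k_0,\ \lambda_1=k_1$ |
| (ii) | $>0$ | $>0$ | $(1,\ 0)$ | $\lambda_0<k_0,\ \lambda_1>k_1$ |
| (iii) | $=0$ | $>0$ | $(c/p_0,\ 0)$ | $\lambda_0=k_0,\ \lambda_1>k_1$ |
| (iv) | $=0$ | $<0$ | $(1-(1-c)/p_0,\ 1)$ | $\lambda_0=k_0,\ \lambda_1<k_1$ |
| (v) | $<0$ | $<0$ | $(0,\ 1)$ | $\lambda_0>k_0,\ \lambda_1<k_1$ |
| (vi) | $<0$ | $=0$ | $(0,\ c/p_1)$ | $\lambda_0>k_0,\ \lambda_1=k_1$ |

**Table II. Families that depend on the sender's belief.**

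| | $p_0<c$ | $p_0=c$ | $p_0>c$ |
|---|---|---|---|
| $p_1>c$ | (A): i, vi | (B): i, ii, iii, vi | (C): iii, vi |
| $p_1=c$ | (D): i, iv, v, vi | (E): i, ii, iii, iv, v, vi | (F): iii, iv, v, vi |
| $p_1<c$ | (G): i, iv | (H): i, ii, iii, iv | (I): iii, iv |

Family (0) is the belief-independent family of [3], with the two forced responses $\sigma^{\rm r}(a_j\mid m_j,j)=1$ made explicit. The constants $C'_1,C'_3,C'_4,C'_6$ of [3] are the values $1-t_j$ of the mixing receiver in rows (i), (iii), (iv), (vi). The regions are specified in [3] by a figure that was not available to me. The inequalities in Table II are proved here, and the labels (A)–(I) were assigned by matching the nine distinct lists of families.

The classification also covers degenerate priors, but the existence assertions need a restriction there. If $k_j=0$, the rows with $\lambda_j<k_j$ are empty. Family (0) is partially-separating exactly when $k\ne(0,0)$, a condition left implicit in [3].

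The result can be interpreted as follows. The number $\lambda_j$ is the likelihood ratio of deception to honesty for the message $m_{\bar j}$, which contradicts the prior preference of receiver $j$. The threshold $k_j$ is the largest ratio at which she is willing to follow that message. The sender mixes only when average trust equals the cost, which is the condition $t\in K$.

Inside the chord both receiver types mix, so both ratios are fixed. At an endpoint some receiver type stops mixing, and her ratio may vary over an interval. As $p_0$ increases, the chord rotates about $(c,c)$. It passes the corner $(1,0)$ at $p_0=c$ and the corner $(0,1)$ at $p_1=c$. These two events account for all transitions in Table II.

## IV. CONCLUSION

For the binary epistemic signaling game with normalized cost in $(0,1)$, the partially-separating PBE are described by products of intervals over one chord of the unit square. This gives the classification of Sasahara and Sandberg, with explicit strategies and existence conditions, from one change of variables and one linear equation.

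## APPENDIX

**Proof of Lemma 1.** Let $P(a\mid m):=\sum_jp_j\sigma^{\rm r}(a\mid m,j)$. The gain of sender $i$ from deceiving rather than being honest is

$$
U\,[P(a_{\bar i}\mid m_{\bar i})-P(a_{\bar i}\mid m_i)]-C=U(\gamma^{\rm s}-c),
$$

which gives (S).

Let $q$ be the probability that receiver $j$ assigns to $m$. If $q>0$, her posterior gain from $a_j$ over $a_{\bar j}$ is $w_jD_j(m)/q$. If $q=0$, both terms of $D_j(m)$ vanish and her posterior is free. The posterior proportional to $(1/d_0,1/d_1)$ then makes every response optimal. This gives (R). ∎

**Proof of Theorem 1.** (a) Against $h=(0,0)$, condition (R) forces $t=(-1,-1)$, which violates (S). Against $h=(1,1)$, it forces $t=(1,1)$, and (S) holds exactly when $c\ge1$. If $c>1$, then $\gamma^{\rm s}\le1<c$ forces $h=(1,1)$.

(b) For a pooling strategy, (S) reads $\gamma^{\rm s}=c$. Since $D_i(m)=(1-k_i)\sigma^{\rm s}(m\mid i)$, condition (R) says that receiver $i$ plays $a_i$ after every message in use. If both messages were used, we would have $\gamma^{\rm s}=0$. If only $m_j$ is used, $\gamma^{\rm s}$ is the left side of (1), whose range is $[-p_{\bar j},p_j]$. ∎

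**Proof of Lemma 2.** For a partially-separating profile, (S) is equivalent to $\gamma^{\rm s}=c$. In such a PBE, therefore, $t_j>0$ for some $j$. This receiver plays $a_{\bar j}$ after $m_{\bar j}$ with positive probability, so (R) gives

$$
1-h_j\le k_jh_{\bar j}\le h_{\bar j}.
$$

The profile is not pooling, and hence $h_0+h_1>1$.

The sender strategies with $h_0+h_1>1$ correspond bijectively to the pairs $\lambda\in[0,1)^2$ through

$$
\lambda_j=(1-h_j)/h_{\bar j}.
$$

Indeed, the equations $h_j+\lambda_jh_{\bar j}=1$ have the unique solution in (2). It lies in $(0,1]^2$ and satisfies $h_0+h_1=1+(1-\lambda_0)h_1>1$. All these strategies are partially-separating except the one with $\lambda=(0,0)$.

In these coordinates,

$$
D_j(m_j)=h_j(1-k_j\lambda_{\bar j})>0,\qquad
D_j(m_{\bar j})=h_{\bar j}(\lambda_j-k_j). \tag{3}
$$

After $m_j$, condition (R) thus says that receiver $j$ plays $a_j$, so that $t_j=\sigma^{\rm r}(a_{\bar j}\mid m_{\bar j},j)\in[0,1]$. After $m_{\bar j}$, it says that $t_j=1$ if $\lambda_j<k_j$ and $t_j=0$ if $\lambda_j>k_j$, that is, $\lambda_j\in I_j(t_j)$. The remaining condition (S) is $t\in K$. ∎

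**Proof of Theorem 2.** We apply Lemma 2. The choice $\lambda=k$ lies in $I_0(t_0)\times I_1(t_1)$ for every $t\in K$ and gives family (0). Since $K$ contains the interior point $(c,c)$ of the square, all its points except its two endpoints are interior, and at those points $\lambda=k$ is the only choice.

For each $j$, follow the boundary of the square from $(0,0)$ to $(1,1)$, raising $t_j$ first. The function $p_0t_0+p_1t_1$ goes from $0$ to $p_j$ and then to $1$. Each of these two paths therefore contains one endpoint of $K$, namely

$$
\begin{array}{lll}
p_j<c: & t_j=1,\ \ 1-t_{\bar j}=(1-c)/p_{\bar j}\in(0,1), & \text{with } \lambda_j\le k_j,\ \lambda_{\bar j}=k_{\bar j};\\[2pt]
p_j=c: & t_j=1,\ \ t_{\bar j}=0, & \text{with } \lambda_j\le k_j,\ \lambda_{\bar j}\ge k_{\bar j};\\[2pt]
p_j>c: & t_j=c/p_j\in(0,1),\ \ t_{\bar j}=0, & \text{with } \lambda_j=k_j,\ \lambda_{\bar j}\ge k_{\bar j}.
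\end{array}
$$

Remove $\lambda=k$, which is already counted. For $j=0$, the three lines give (i), then (i, ii, iii), then (iii). For $j=1$, they give (iv), then (iv, v, vi), then (vi). These are the columns and the rows of Table II. If $k_0,k_1>0$, the set of $\lambda$ in each family is a product of nonempty intervals and excludes $(0,0)$.

Finally, the two descriptions of the sender in Table I agree. By (3), they are equivalent when $h_0+h_1>1$. The sign conditions themselves imply this inequality. Indeed, every row has $D_j(m_{\bar j})\le0<D_{\bar j}(m_{\bar j})$ for some $j$, so $h_{\bar j}>0$ and $1-h_j\le k_jh_{\bar j}<h_{\bar j}$. ∎
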